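# Optimal Steady-State Regulation by Lipschitz Controllers: A Sharp Worst-Case Limit on Relaxing Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far strong convexity can be relaxed in optimal steady-state regulation. We consider lower-triangular plants of relative degree two, under immersion conditions and a minimum-phase assumption with locally quadratic bounds. Let the increments of the gradient be bounded below by a smooth modulus. All such problems admit a locally Lipschitz controller with bounded, convergent trajectories if and only if the Taylor series of the modulus at zero is nonzero. When the series vanishes, we construct one smooth strictly convex cost, with a stable linear plant and a nonlinear exo-system, that defeats every such controller. Conversely, for each finite $k$, one $C^k$ controller achieves global convergence for all costs with a prescribed minimizer whose gradient has a power-law lower bound. A quartic example shows that, for finite-dimensional autonomous $C^2$ controllers, this convergence cannot be upgraded to Lyapunov stability.

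## I. Introduction

Output regulation asks a plant driven by an exo-system to bring an error to zero while all states stay bounded. Its main tool is the internal model [1], [2], for which [3] gave a nonlinear design under an immersion condition. That condition was removed in [4] at the price of regulators that are in general only continuous. Locally Lipschitz regulators, which matter for noise sensitivity and implementation, were sought in [5]. On the negative side, [6] exhibited a plant for which no smooth finite-dimensional regulator tolerates all small $C^0$ perturbations.

In optimal steady-state regulation (OSSR) the target is the minimizer of a cost [7], [8]. Internal models for moving minimizers were designed in [9] for quadratic costs, including semidefinite ones, and locally in [10], [11]. Lower bounds on convergence rates appear in [12]. For static costs, including a quartic one, [13] proved practical stability of extremum seeking. The work closest to ours is that of He, Wang, Fang, Wu and Su [14], who gave a global two-layer design for lower-triangular plants with a measured gradient. They assume strong convexity and describe this assumption as made for simplicity.

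In this paper we determine how much of that assumption Lipschitz controllers need in the worst case. The main contribution is an impossibility result (Theorem 1). Unlike [6], it concerns a single, completely known problem that has smooth internal models. It covers infinite-dimensional controllers, and time-varying ones whose local Lipschitz constants are uniform in time. The exo-system can be chosen with zero entropy. Theorem 2 shows that the example is sharp, under a slightly stronger minimum-phase assumption than that of [14]. Theorem 3 shows that the stability asserted in [14] can be lost already for a quartic cost.

Several ingredients are borrowed. Writing chaotic solutions as sums of pulses follows [15]. Our controller alternates probing and control as in [16], and uses a periodically quenched unstable amplifier as in the super-regenerative receiver [17]. It searches over its parameters as in [18]. Its control layer is a variant of that of [14].

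Section II states the problem and the assumptions. Section III gives the counterexample and the matching design. Section IV treats the quartic cost, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

Following [14], consider

$$
\begin{aligned}
\dot w&=s(w), & \dot x_1&=f_1(x_0,x_1,w)+b_1(w)x_2,\\
\dot x_0&=f_0(x_0,x_1,w), & \dot x_2&=f_2(x_0,x_1,x_2,w)+b_2(w)u,
\end{aligned}\tag{1}
$$

with $x_0\in\mathbb R^{n_0}$, scalar $x_1,x_2$, output $y=x_1$ and input $u=x_3$. All data are smooth, meaning $C^\infty$. The state $w$ lies in a compact invariant set $\mathcal W$, on which $b_1,b_2\ge b_{\min}>0$.

**Assumption 1.** There are smooth maps $\pi_0,\pi_1$ with $\mathcal L_s\pi_0=f_0(\pi_0,\pi_1,w)$ on $\mathcal W$.

For $i=1,2$ put $\pi_{i+1}=(\mathcal L_s\pi_i-f_i(\pi_0,\dots,\pi_i,w))/b_i$. Write $\tilde x_i=x_i-\pi_i(w)$ and $\tilde y=\tilde x_1$. Let $\tilde f_i$ be $f_i$ minus its value at $x=\pi(w)$.

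**Assumption 2.** There are a $C^1$ function $V_0(\tilde x_0)$ and $\underline\alpha_0,\bar\alpha_0,\alpha_0,\alpha_1\in\mathcal K_\infty$, all four quadratic near zero, such that for $w\in\mathcal W$

$$
\underline\alpha_0(|\tilde x_0|)\le V_0\le\bar\alpha_0(|\tilde x_0|),\qquad
\dot V_0\le-\alpha_0(|\tilde x_0|)+\alpha_1(|\tilde x_1|).
$$

**Assumption 3.** For $i=1,2,3$ there are $d_i\ge1$ and a smooth $\phi_i$ with $\mathcal L_s^{d_i}\pi_i=\phi_i(\tau_i)$ on $\mathcal W$, where $\tau_i=(\pi_i,\mathcal L_s\pi_i,\dots,\mathcal L_s^{d_i-1}\pi_i)$.

We may take $\phi_i$ compactly supported. Along the exo-system, $\dot\tau_i=S_i(\tau_i)$ with $S_i(\xi)=(\xi_2,\dots,\xi_{d_i},\phi_i(\xi))$.

A smooth cost $F(y,w)$ with gradient $g=\partial F/\partial y$ is *admissible* if $g(\pi_1(w),w)=0$ on $\mathcal W$.

**Remark 1.** Admissibility and Assumption 1 form the generalized regulator equation of [14]. Assumptions 2 and 3 also come from [14], except that we add quadratic behavior near zero. This addition restricts Theorem 2. The counterexample satisfies it, and hence also the weaker assumption of [14].

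As in [14], the controller measures $x_1,x_2$ and the value $g=g(y,w)$:

$$
\dot z=f_c(t,z,x_1,x_2,g),\qquad u=h_c(t,z,x_1,x_2,g).\tag{2}
$$

We call (2) a *Lipschitz controller* if $z$ lies in a Banach space and $f_c,h_c$ are continuous and are Lipschitz in $(z,x_1,x_2,g)$ on bounded sets, uniformly in $t\ge0$. Every finite-dimensional autonomous $C^1$ controller is of this kind.

**Problem 1.** Find a controller (2) such that, for all $w(0)\in\mathcal W$ and all initial states of plant and controller, the solution is bounded on $[0,\infty)$ and $\tilde y(t)\to0$.

A *modulus* is a smooth, strictly increasing function $\sigma:[0,1]\to[0,\infty)$ with $\sigma(0)=0$. It is *flat* if all its derivatives vanish at $0$. The cost is *$\sigma$-convex* if

$$
g(y+r,w)-g(y,w)\ge\sigma(r)\qquad(y\in\mathbb R,\ 0\le r\le1,\ w\in\mathcal W).\tag{3}
$$

Such a cost is strictly convex. Strong convexity is the case of linear $\sigma$.

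An admissible cost has *finite order* if for each $R$ there are $c>0$ and $m\ge1$ with

$$
|g(y,w)|\ge c\,|y-\pi_1(w)|^m\qquad(|y|\le R,\ w\in\mathcal W).\tag{4}
$$

If $\sigma$ is not flat, it is bounded below by a multiple of a power. Every admissible $\sigma$-convex cost then has finite order.

## III. Main Results

We first construct the counterexample. We then design the two layers of a controller that shows it to be sharp.

### A. A cost that no Lipschitz controller can regulate

Fix a smooth $\beta_0\ge0$ supported in $[-1/10,1/10]$ with integral $10$. Let $\hat\beta:\mathbb C\to\mathbb R$ be smooth with $\hat\beta(e^{2\pi\mathrm it})=\sum_{n\in\mathbb Z}\beta_0(t-n)$. Let $\mathrm{sg}$ be a smooth function that equals the sign function outside $(-1/5,1/5)$.

The exo-system has state $w=(q,\dot q,\omega_1,\omega_2)\in\mathbb R^2\times\mathbb C^2$ and dynamics

$$
\ddot q=25q-\mu(w),\qquad \mu(w)=\hat\beta(\omega_2\bar\omega_1)\,\mathrm{sg}(q),\qquad \dot\omega_l=\mathrm i\Omega_l\omega_l,\tag{5}
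$$

where $\Omega_1=2\pi N$, $\Omega_2=2\pi(N+1)$ and $N$ is a positive integer. The plant and the optimal output are

$$
\dot x_0=-x_0,\quad \dot x_1=b(x_2-x_1),\quad \dot x_2=b(u-x_2),\qquad \pi_1=q+\operatorname{Re}(\omega_1+\omega_2).\tag{6}
$$

For $a\in\{-1,1\}^{\mathbb Z}$ define

$$
U(t)=\tfrac1{10}\int e^{-5|t-t'|}\beta_0(t')\,dt',\qquad q_a(t)=\sum_na_nU(t-n),
$$

and $w_a(t)=(q_a(t),\dot q_a(t),e^{\mathrm i\Omega_1t},e^{\mathrm i\Omega_2t})$. For a subshift $X$, that is, a closed shift-invariant set of sequences, put $\mathcal W_X=\{w_a(t):a\in X,\ t\in\mathbb R\}$. Two sequences *split at $n$* if they agree at all indices below $n$ and differ at $n$.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** Each $w_a$ solves (5), and $a_nq_a(t)\ge1/4$ for $|t-n|\le1/10$. The set $\mathcal W_X$ is compact and invariant. If $N$, and then $b$, are large enough, Assumptions 1–3 hold. If $a,a'$ split at $n$, then

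$$
|\pi_1(w_a(t))-\pi_1(w_{a'}(t))|\ge e^{-5(n-t)}\qquad(t\le n-1).\tag{7}
$$

**Lemma 2.** For every flat modulus $\sigma$, system (5), (6) has an admissible $\sigma$-convex cost with the following property. For each $m>0$ there is $C_m$ such that, whenever $a,a'$ split at $n$,

$$
\sup_y|g(y,w_a(t))-g(y,w_{a'}(t))|\le C_me^{-m(n-t)}\qquad(t\le n-1).\tag{8}
$$

Thus the two minimizers separate at a fixed exponential rate, while the measured evidence of this is smaller than any exponential. This holds for every $y$, so probing does not help.

**Theorem 1.** Let $\sigma$ be a flat modulus, and let $X$ be the full shift or an infinite minimal subshift. Consider (5), (6) on $\mathcal W_X$ with the cost of Lemma 2. Fix any Lipschitz controller and any initial state of plant and controller. Then the set of $a\in X$ for which the solution driven by $w_a$ is bounded and satisfies $\tilde y\to0$ is meager in $X$. For the full shift it also has probability zero under fair coin tossing. In particular, no Lipschitz controller solves Problem 1.

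*Proof.* Let $\mathbf x_a=(x_0,x_1,x_2,z)$ be the solution driven by $w_a$, and fix $R\in\mathbb N$. Suppose that $a,a'$ split at $n$ and that both solutions stay in the ball of radius $R$. There $g$ is bounded and Lipschitz in $y$. By (8), for some $L=L(R)$, every $m$, and $0\le t\le n-1$,

$$
|\mathbf x_a-\mathbf x_{a'}|(t)\le L\int_0^t\big(|\mathbf x_a-\mathbf x_{a'}|(t')+C_me^{-m(n-t')}\big)\,dt'.
$$

Take $m=L+6$. Gronwall's inequality gives

$$
|\mathbf x_a-\mathbf x_{a'}|(t)\le LC_m\int_0^te^{L(t-t')-m(n-t')}dt'\le LC_me^{-6(n-t)}.
$$

Choose an integer $\ell=\ell(R)\ge1$ with $LC_me^{-\ell}\le1/2$, and let $n\ge\ell$. At time $n-\ell$ the outputs differ by at most $e^{-5\ell}/2$. By (7), the minimizers differ by at least $e^{-5\ell}$. So one of the two errors exceeds $\varepsilon=e^{-5\ell}/5$ in absolute value.

For $n_1\in\mathbb N$, let $E_{R,n_1}$ be the set of $a\in X$ with $|\mathbf x_a|\le R$ on $[0,\infty)$ and $|\tilde y|\le\varepsilon$ on $[n_1,\infty)$. It is closed, by continuous dependence. We have shown that it contains no pair that splits at an index $n\ge n_1+\ell$.

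On the other hand, every nonempty open subset of $X$ contains pairs that split arbitrarily late. This is clear for the full shift. An infinite subshift has words of every length with two right extensions, so by compactness it has a pair that splits at $0$. If it is minimal, each of its words occurs infinitely often in the common past of this pair. Shifting the pair proves the claim.

Hence $E_{R,n_1}$ is nowhere dense. For the full shift it is null by Fubini's theorem, since a member is determined by its entries below $n_1+\ell$. Every successful $a$ lies in one of these countably many sets, and by Baire's theorem they do not cover $X$. ∎

**Remark 2.** If $X$ is Sturmian [19], the flow on $\mathcal W_X$ is minimal and has zero topological entropy, because it is a factor of the suspension of $X$. The obstruction therefore does not come from positive entropy. Theorem 1 does not say that every flat cost is hard. It makes no claim about linear exo-systems, discontinuous controllers, or gains that grow without bound.

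### B. Design of control layer

We return to a general plant (1). The control layer makes $y$ follow a reference $r$ closely in both value and slope.

Let $\mathrm{sat}$ be smooth, bounded and globally Lipschitz, and equal to the identity near $\pi_2(\mathcal W)\cup\pi_3(\mathcal W)$. For $\eta_i\in\mathbb R^{d_{i+1}}$ with first entry $\eta_{i1}$, set

$$
\begin{aligned}
\dot\eta_i&=S_{i+1}(\eta_i)+G_i(x_{i+1}-\eta_{i1}),\qquad i=1,2,\\
\vartheta_1&=x_1-r,\qquad \vartheta_2=x_2-\mathrm{sat}(\eta_{11})+K\varphi(\vartheta_1),\\
u&=\mathrm{sat}(\eta_{21})-H(x_1,x_2,\eta_1,r)\,\vartheta_2 .
\end{aligned}\tag{9}
$$

Write $|f|_2=|f|+|\dot f|+|\ddot f|$. The following lemma is proved in Appendix C.

**Lemma 3.** Let Assumptions 1–3 hold, and let $R\ge1$ and $\gamma\in(0,1]$. There are $G_1,G_2,K$, smooth functions $\varphi,H$, and constants $C_0$ and $\alpha\in(0,1/2]$ such that every solution of (1), (9) with a $C^2$ reference has the following properties.

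(i) If $r$ and $\dot r$ are bounded, so is the solution.

(ii) If $|r|,|\dot r|\le R$ for all large $t$, there is $t_0$ such that $|r|,|\dot r|\le R$ and $|\vartheta_1|\le1$ on $[t_0,\infty)$, and

$$
|\vartheta_1(t)|+|\dot\vartheta_1(t)|\le C_0e^{-\alpha(t-t')}+\gamma\sup_{[t',t]}|r-\pi_1(w)|_2\qquad(t\ge t'\ge t_0).\tag{10}
$$

### C. Design of optimization layer

This layer sweeps $y$ across the minimizer and records where $g$ vanishes. Write $d=d_1$ and $\tau=\tau_1(w)$. The next lemma, proved in Appendix D, shows that $d$ crossings determine $\tau$.

**Lemma 4.** There are $h\in(0,1/(d+1)]$ and a smooth compactly supported $\Psi:\mathbb R^{2d}\to\mathbb R^d$ such that, along every trajectory in $\mathcal W$,

$$
\Psi\big((\lambda_i)_{i\le d},(\pi_1(w(\lambda_i)))_{i\le d}\big)=\tau_1(w(0))\qquad\text{whenever all }|\lambda_i-ih|\le h/4 .
$$

Fix the following smooth functions.

- $S$ and $\Gamma$ are compactly supported, with $S=S_1$ and $\Gamma=(1+\mathcal L_S)^2\xi_1$ near $\tau_1(\mathcal W)$. The flow of $S$ is $\Phi_t$.
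- The probe $p$ is supported in $(0,1)$, with $p(\lambda)=\lambda-ih$ on each window $|\lambda-ih|\le h/4$, $1\le i\le d$. Put $\bar p=\sup|p|_2$.
- $\beta\ge0$ is supported in $[1/4,3/4]$, is symmetric about $1/2$, and has integral $1$.
- $\beta_*$ takes values in $[0,1]$, is supported in $(4,6.5)$, and equals $1$ on $[5,6]$.
- $\kappa$ takes values in $[0,1]$, is supported in $[-1,1]$, and equals $1$ on $[-1/2,1/2]$.

Put

$$
\gamma=\frac h{64\bar p},\qquad \rho_0=1+\frac{1536\max|\Gamma|}h,\qquad R=1+\max|\Gamma|+4\rho_0\bar p,
$$

and take the control layer and $\alpha$ from Lemma 3. The reference is generated by

$$
\ddot r+2\dot r+r=v,\qquad |v|\le R-1.\tag{11}
$$

The impulse response $te^{-t}$ and its derivative have $L^1$ norms at most $1$, so both parts of Lemma 3 apply.

*Trials.* For each integer $j\ge20$ we define a system that produces $v$, called trial $j$. Its state is

$$
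\chi=(o,\nu,M_1,\dots,M_d,\zeta,\xi)\in\mathbb R^2\times\mathbb R\times(\mathbb R^3)^d\times\mathbb R^d\times\mathbb R^d .
$$

The point $o$ rotates at constant radius. Its angle $\theta\in[0,7)$, with a full turn scaled to $7$, obeys

$$
\dot\theta=\nu,\qquad\dot\nu=-\nu^3.
$$

A turn is an *epoch*, and *phase $l$* is the part with $l\le\theta<l+1$. For $\nu>0$ put

$$
T=1/\nu-\theta,\qquad \lambda=(\theta-1)\big(T+\tfrac{\theta+1}2\big),\qquad \rho=\rho_0e^{\alpha(j-T)/4}.
$$

The number $T$ is constant within an epoch and grows by $7$ from one epoch to the next. Since $dt=(T+\theta)\,d\theta$, phase $l$ lasts $T+l+1/2$, and $\lambda$ is the time elapsed since $\theta=1$.

The remaining equations are

$$
\begin{aligned}
\dot M_i&=-L_0\beta(\theta)M_i+e^{-L_1T}W_i\cdot(1,\lambda,y),\\
\dot\zeta&=[L_2\beta(\theta-3)-L_0\beta(\theta)]\zeta+\nu\beta(\theta-2)e^{-L_2(T+7/2)}Z+\beta_*(\theta)S(\zeta),\\
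\dot\xi&=S(\xi)+j\beta(\theta-5)(\zeta-\xi),\\
v&=\Gamma(\xi)+\rho\,(p''+2p'+p)(\lambda).
\end{aligned}\tag{12}
$$

Here $L_0=L_1+2L_2+4j$ and $W_i=\kappa(e^{jT}g)\,\kappa(4(\lambda-ih)/h)$. With $(I_i,J_i,Y_i)=e^{L_1T}M_i$ and $\Theta=\int_1^5(1-\beta_*(\theta'))(T+\theta')\,d\theta'$, we set

$$
Z=\Phi_\Theta\big(\Psi((J_i/I_i)_i,(Y_i/I_i)_i)\big)\prod_{i=1}^d\big(1-\kappa(e^{2jT}I_i)\big),
$$

and $Z=0$ if some $I_i=0$.

Phase 0 erases old data, and phase 1 records the crossings. Phase 2 writes a prediction of $\tau$ into $\zeta$ at a tiny scale, and phase 3 amplifies it. Phase 4 sets the prediction running, and phase 5 transfers it to $\xi$.

*Regularity.* Fix an integer $k\ge1$. By the variational equations, each derivative of the flow of a compactly supported smooth field grows at most exponentially in time. Also $|I_i|\ge e^{-2jT}/2$ wherever $Z\ne0$. Hence all derivatives of order at most $k$ of $W_i\cdot(1,\lambda,y)$ and of $Z$, with respect to $(\theta,\nu,M,y,g)$, are bounded by $e^{CT}$ times a polynomial in $|y|,|M|$. The constant $C$ depends on $j$ and $k$, and in the case of $Z$ on $L_1$.

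Choose $L_1$, and then $L_2$, larger than these constants and at least $1$. The terms of (12) that contain $W_i$ or $Z$ then tend to zero as $\nu\downarrow0$, together with $k$ derivatives. So does the probe term, whose derivatives are at most $e^{-\alpha T/4}$ times a polynomial in $T$. Extending these three terms by zero to $\nu\le0$ makes (12) of class $C^k$ near the compact set

$$
\mathcal K_j=\{\tfrac12\le|o|\le2,\ \ 0\le\nu\le\tfrac1{j-2},\ \ |M_i|\le2,\ \ |\zeta|,|\xi|\le R_S+1\}.
$$

Here $R_S$ is the radius of a ball about $0$ that contains the support of $S$ and the range of $\Psi$.

Multiply the vector field and $v$ by a cutoff that equals $1$ on $\mathcal K_j$ and is supported close to it. The trial is now globally $C^k$ and vanishes outside a ball independent of $j$. It satisfies $|v|\le R-1$, because $\rho\le2\rho_0$ wherever the probe acts. Let $\chi_j$ be the state with $o=(1,0)$, $\nu=1/j$ and all other entries zero.

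The key estimate is proved in Appendix E.

**Lemma 5.** Let the cost have finite order. There are $j_0$ and $C$ with the following property. If trial $j\ge j_0$ runs during a time interval that begins after the time $t_0$ of Lemma 3, and starts with $|\chi-\chi_j|\le j^{-3}$, then the integral of $g^2/(1+g^2)$ over that interval is at most $Cj$.

*Supervisor.* A scalar state $\psi$ selects the trial. Divide $[0,\infty)$ into consecutive intervals, four for each $j=20,21,\dots$:

1. a *reset* of length $j$, on which $\dot\chi=\chi_j-\chi$ and $v=0$;
2. a *ramp* of length $\epsilon_j$;
3. a *run* of length $j^2+1$, on which trial $j$ is used;
4. a *gap* of length $1$.

On ramps and gaps, use a smooth convex combination of the two neighboring laws. For $\psi<0$, use the first reset law. Choose $\epsilon_j>0$ so small that $\epsilon_j|\dot\chi|\le j^{-3}/2$ on the ramp whenever $|\chi-\chi_j|\le1$ and $|y|\le R+1$. This is possible because (12) is bounded in $g$. Finally let

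$$
\dot\psi=\iota(\psi)+\frac{g^2}{1+g^2},\tag{13}
$$

where $\iota:\mathbb R\to[0,1]$ is smooth, equals $1$ on resets and ramps, and vanishes on the last $j^2$ units of run $j$.

**Theorem 2.** Let Assumptions 1–3 hold and let $k\ge1$ be finite. The controller (9), (11)–(13) is autonomous, of class $C^k$, and of order $5d_1+d_2+d_3+6$. It solves Problem 1 for every admissible cost of finite order, and it does not depend on that cost or on the constants in (4).

*Proof.* Fix a solution. Outside a fixed ball, none of the laws for $\chi$ increases $|\chi|$, so $\chi$ is bounded. By (11) and Lemma 3(i), so are $r,\dot r,x,\eta_1,\eta_2$. Since $0\le\dot\psi\le2$, the solution exists for all $t\ge0$.

Suppose that $\psi\to\infty$. Take $j$ so large that reset $j$ begins after $t_0$. This reset lasts at least $j/2$, so for large $j$ it ends with $|\chi-\chi_j|\le j^{-3}/2$. The ramp lasts at most $\epsilon_j$, so run $j$ begins with $|\chi-\chi_j|\le j^{-3}$.

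To leave this run, $\psi$ must cross $j^2$ units on which $\iota=0$. Lemma 5 gives $j^2\le Cj$, which is false for large $j$.

Thus $\psi$ is bounded, and $g^2/(1+g^2)$ is integrable. Its time derivative is bounded, so Barbalat's lemma gives $g\to0$. By (4), $\tilde y\to0$. ∎

Together, the two theorems give the threshold.

**Corollary 1.** For a modulus $\sigma$, the following are equivalent.

(a) For every system (1) satisfying Assumptions 1–3 and every admissible $\sigma$-convex cost, some Lipschitz controller solves Problem 1.

(b) The modulus $\sigma$ is not flat.

**Remark 3.** Theorem 2 serves to locate the threshold. Its controller relies on exact amplification of very small signals, and we claim no robustness to noise.

## IV. Example

Take (5), (6) with the full shift and the cost $F=(y-\pi_1(w))^4$. Theorem 2 provides a $C^2$ controller that converges from every initial state. However, no controller of that class makes the optimal steady state stable.

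**Theorem 3.** In this example, fix any finite-dimensional autonomous $C^2$ controller. Let $\mathcal A$ be a nonempty compact invariant set of the closed loop on which $w\in\mathcal W_X$ and $\tilde y=0$. Then some solution with $w\in\mathcal W_X$ and $\tilde y(0)\ne0$ approaches $\mathcal A$ as $t\to-\infty$. In particular, $\mathcal A$ is not Lyapunov stable.

*Proof.* We use the Pesin–Ruelle unstable manifold theorem [20] in the following form. Let $f$ be a $C^2$ diffeomorphism of a compact manifold with an invariant probability measure. Through almost every point $P$ there is a $C^1$ disc $\mathcal U$ whose tangent space at $P$ consists of the vectors contracted exponentially by $Df^{-n}$. Moreover, for some $C,c>0$,

$$
\operatorname{dist}(f^{-n}P',f^{-n}P)\le Ce^{-cn}\operatorname{dist}(P',P)\qquad(P'\in\mathcal U,\ n\ge0).
$$

Cut off the closed-loop field far from $\mathcal A$ and regard it as a field on a sphere. Apply the theorem to its time-one map and an invariant measure on $\mathcal A$. This gives a point $P\in\mathcal A$, with exogenous component $w=w_a(t_1)$.

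Let $\mathbf v=(1,5,0,0)$. On $\mathcal A$ the differential of $g=4\tilde y^3$ vanishes, and $\partial\mu/\partial q=0$ by Lemma 1. So $e^{5t}(\mathbf v,0)$, with zero plant and controller components, solves the variational equation. Thus $\mathcal U$ contains a $C^1$ curve $P(\epsilon)=P+\epsilon(\mathbf v,0)+o(\epsilon)$. Along it, $\tilde y=-\epsilon+o(\epsilon)$.

For small $\epsilon$, the backward orbit of $P(\epsilon)$ stays close to that of $P$ and converges to it. The two orbits therefore have the same $\omega_1,\omega_2$, and by Lemma 1 the same $\mu$. The difference of their $q$-components solves $\ddot q=25q$ and vanishes at $-\infty$. Hence the exogenous component of $P(\epsilon)$ is $w+\delta(\epsilon)\mathbf v$, with $\delta$ continuous and $\delta(\epsilon)=\epsilon+o(\epsilon)$.

Changing the sign of $a_n$ for $n\ge t_1+1$ moves $w$ by $\pm2U(t_1-n)\mathbf v$. So $w+\delta\mathbf v\in\mathcal W_X$ for arbitrarily small $\delta\ne0$. By the intermediate value theorem, some $P(\epsilon)$ with small $\epsilon\ne0$ has its exogenous component in $\mathcal W_X$. Its orbit is the required solution. ∎

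## V. Conclusion

For the plants considered here and Lipschitz controllers, strong convexity can be replaced by any smooth modulus of finite order, and in the worst case by no flat one. For finite-dimensional autonomous $C^2$ controllers, Lyapunov stability can fail already for a quartic cost. We leave open whether Theorem 2 holds with a $C^\infty$ controller, and which exo-systems allow all strictly convex costs to be regulated.

## VI. Appendix

### A. Proof of Lemma 1

We have $\ddot U=25U-\beta_0$ and $e^{-5|t|-1/2}\le U(t)\le e^{-5|t|+1/2}$. For $|t-n|\le1/10$,

$$
a_nq_a(t)\ge e^{-1}-2\sum_{l\ge1}e^{1-5l}>\tfrac14 .
$$

Hence $\mu(w_a(t))=\sum_na_n\beta_0(t-n)$, and $w_a$ solves (5). Advancing time by $1$ shifts $a$, so $\mathcal W_X$ is a continuous image of $X\times[0,1]$ and is compact.

For $t\le-1/10$ we have $U(t)=u_0e^{5t}$ with $u_0\ge e^{-1/2}$. The left side of (7) is therefore at least $2u_0e^{-5(n-t)}(1-\sum_{l\ge1}e^{-5l})\ge e^{-5(n-t)}$.

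Assumptions 1 and 2 hold with $\pi_0=0$ and $V_0=x_0^2$. For Assumption 3, let $\{l,l'\}=\{1,2\}$ and

$$
P_0(z)=\Big(1+\frac{z^2}{\Omega_1^2}\Big)\Big(1+\frac{z^2}{\Omega_2^2}\Big),\qquad
P_l(z)=\frac{z^2(z^2+\Omega_{l'}^2)}{\Omega_l^2(\Omega_l^2-\Omega_{l'}^2)}.
$$

Let $\mathcal P$ be the vector of operators obtained by putting $z=\mathcal L_s$ in

$$
(P_0,\ zP_0,\ P_1,\ -zP_1/\Omega_1,\ P_2,\ -zP_2/\Omega_2).
$$

It sends $\operatorname{Re}(\omega_1+\omega_2)$ to $(0,0,\operatorname{Re}\omega_1,\operatorname{Im}\omega_1,\operatorname{Re}\omega_2,\operatorname{Im}\omega_2)$.

The Lie derivatives of $q$ do not depend on $N$, because $(q,\dot q,\omega_2\bar\omega_1)$ obeys an equation that does not. So $\mathcal Pq=(q,\dot q,0,0,0,0)+O(1/N)$ in $C^1$ on a fixed open ball containing $\mathcal W_X$. Thus $\mathcal P\pi_1=\mathrm{id}+O(1/N)$ there.

Now $\pi_i=(1+\mathcal L_s/b)^{i-1}\pi_1$. For large $N$ and then large $b$, each $\mathcal P\pi_i$ has Jacobian within $1/2$ of the identity on the ball, and so is an embedding. It is a linear function of $\tau_i$ when $d_i=6$. Hence $\tau_i$ is a diffeomorphism of the ball onto an open set. Take $\phi_i=(\mathcal L_s^6\pi_i)\circ\tau_i^{-1}$, cut off away from $\tau_i(\mathcal W_X)$. ∎

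### B. Proof of Lemma 2

Cut off (5) outside a ball containing $\mathcal W_X$, and let $\Phi^s_t$ be the resulting flow. For $l\ge1$ define

$$
\hat\pi_l(w)=\operatorname{Re}(\omega_1+\omega_2)+\tfrac1{10}\int_{-l}^le^{-5|t|}\mu(\Phi^s_t(w))\,dt .
$$

On $\mathcal W_X$, the same formula with $l=\infty$ gives $\pi_1$. Hence $|\hat\pi_l-\pi_1|\le\varepsilon_l:=e^{-5l}\max\beta_0$ there. Note that $\varepsilon_0>1$.

Let $D$ be the odd function with $D=0$ on $[0,1]$ and $D(1+x)=xe^{-1/x}$ for $x>0$. It is smooth, and its derivatives of all positive orders are bounded. Also $0\le D'\le1$, and $D'\ge2/e$ outside $(-2,2)$. In particular, $D(x+6)-D(x)\ge1$ for all $x$.

Set $c_l=\sigma(\min\{1,6\varepsilon_{l-1}\})$ and

$$
g(y,w)=\sum_{l\ge1}c_l\,D\Big(\frac{y-\hat\pi_l(w)}{\varepsilon_l}\Big),\qquad F(y,w)=\int_0^yg(y',w)\,dy'.
$$

Since $\sigma$ is flat, $c_l$ decays faster than every exponential. Each derivative of $\hat\pi_l$ grows at most exponentially in $l$ on compact sets. So the series converges locally uniformly with all its derivatives, and $F$ is smooth. For $w\in\mathcal W_X$ every term vanishes at $y=\pi_1(w)$, so $F$ is admissible.

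Given $0<r\le1$, choose $l\ge1$ with $6\varepsilon_l\le r<6\varepsilon_{l-1}$. All terms are nondecreasing in $y$, and term $l$ increases by at least $c_l\ge\sigma(r)$ from $y$ to $y+r$. This proves (3).

Let $a,a'$ split at $n$. The signals $\mu(w_a(\cdot))$ and $\mu(w_{a'}(\cdot))$ agree up to time $n-1$. Hence $\hat\pi_l(w_a(t))=\hat\pi_l(w_{a'}(t))$ for $l\le n-1-t$. The $\hat\pi_l$ are uniformly bounded on $\mathcal W_X$, so the left side of (8) is at most $C\sum_{l>n-1-t}c_l/\varepsilon_l$. This gives (8). ∎

### C. Proof of Lemma 3

Put $N_i(\eta_i)=S_{i+1}(\eta_i)-G_i\eta_{i1}$. Since $\phi_{i+1}$ is globally Lipschitz, the high-gain construction [21] gives $G_i$ and a matrix $P_i>0$ with

$$
(\eta-\eta')^\top P_i\big(N_i(\eta)-N_i(\eta')\big)\le-|\eta-\eta'|^2\qquad\text{for all }\eta,\eta'.\tag{14}
$$

*Step 1: global bounds.* This step is a gain assignment in the spirit of [22]. We have $\dot\vartheta_1=Q_1-b_1K\varphi(\vartheta_1)$ and $\dot\vartheta_2=Q_2-b_2H\vartheta_2$, where

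$$
\begin{aligned}
Q_1&=f_1-\dot r+b_1(\mathrm{sat}(\eta_{11})+\vartheta_2),\\
Q_2&=f_2+b_2\,\mathrm{sat}(\eta_{21})-\tfrac d{dt}\mathrm{sat}(\eta_{11})+K\varphi'(\vartheta_1)(f_1+b_1x_2-\dot r).
\end{aligned}
$$

Take a continuous increasing $\Lambda\ge1$ with $|f_1|+|f_2|\le\Lambda(|\tilde x_0|)\Lambda(|x_1|+|x_2|)$. For $\ell\ge1$ consider

$$
\mathcal B_\ell=\{V_0\le A(\ell),\ |\vartheta_1|\le\ell,\ |\vartheta_2|\le B(\ell)\},
$$

under the condition $|r|,|\dot r|\le R\ell$. Make the following choices in order, with $A,B$ smooth, unbounded and of positive derivative.

1. By Assumption 2, choose $A$ so that $V_0\ge A(\ell)$ and $|\vartheta_1|\le\ell$ imply $\dot V_0\le-1$.
2. Choose $B(\ell)\ge R\ell+\max\{\Lambda(|\tilde x_0|):V_0\le A(\ell)\}$.
3. Choose $\varphi$ odd, increasing and equal to the identity on $[-1/2,1/2]$, with $b_{\min}\varphi(\ell)\ge1+\sup_{\mathcal B_\ell}|Q_1|$. This supremum does not depend on $\varphi$ or $K$.
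4. Given $K\ge1$, we have $|Q_2|\le B(\ell)Q_0(x_1,x_2,\eta_1,r)$ on $\mathcal B_\ell$, with $Q_0$ continuous and independent of $\ell$. Choose $H\ge K^2+(Q_0+1)/b_{\min}$.

On each face of $\mathcal B_\ell$, the quantity defining that face now has derivative at most $-1$. Let $\ell(t)$ be the least $\ell\ge1$ for which the state lies in $\mathcal B_\ell$. Whenever $\ell(t)>1$ and $|r|,|\dot r|\le R\ell(t)$, its upper right derivative is at most $-1/\max\{1,A'(\ell),B'(\ell)\}$.

So $x_0,x_1,x_2$ are bounded if $r,\dot r$ are. By (14), so is $\eta_1$, then $u$, and then $\eta_2$. This proves (i).

Under the hypothesis of (ii), the state enters $\mathcal B_1$ and stays there. In $\mathcal B_1$, $\frac d{dt}|\vartheta_1|\le-1$ whenever $K|\varphi(\vartheta_1)|\ge\varphi(1)$. So eventually $K|\varphi(\vartheta_1)|\le\varphi(1)$.

Take $K\ge\max\{2\varphi(1),1/b_{\min}\}$. After some $t_0$ we then have $\varphi(\vartheta_1)=\vartheta_1$, and $(x_0,x_1,x_2,\eta_1)$ lies in a compact set independent of $K$ and of the solution. The state $\eta_2$ lies in a compact set that depends only on $K$.

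*Step 2: small gain.* Fix $t\ge t'\ge t_0$ and put $\|f\|=\sup_{t'\le t''\le t}e^{-\alpha(t-t'')}|f(t'')|$. Write $a\lesssim a'$ for $a\le Ca'+C_Ke^{-\alpha(t-t')}$. Both constants are independent of the solution and of $t,t'$, and $C$ is independent of $K$. Variation of constants shows that

$$
\dot f=-k(t)f+Q,\quad k(t)\ge k_0\ge2\alpha\quad\Longrightarrow\quad\|f\|\le e^{-\alpha(t-t')}|f(t')|+2\|Q\|/k_0 .\tag{15}
$$

On the compact set of Step 1, Assumption 2 makes $V_0$ comparable to $|\tilde x_0|^2$ and gives $\dot V_0\le-cV_0+C\tilde x_1^2$.

Put $\tilde\eta_i=\eta_i-\tau_{i+1}$ and $\bar\eta_i=\tilde\eta_i-G_i\tilde x_i/b_i$. Since $\dot{\tilde x}_i=\tilde f_i+b_i\tilde x_{i+1}$ and $N_i$ is globally Lipschitz,

$$
\dot{\bar\eta}_i=N_i(\tau_{i+1}+\bar\eta_i)-N_i(\tau_{i+1})+O(|\tilde x_0|+\dots+|\tilde x_i|).
$$

With (14) and (15), for a small $\alpha\le1/2$ independent of $K$, we obtain

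$$
\|\tilde x_0\|+\|\tilde\eta_1\|\lesssim\|\tilde x_1\|,\qquad\|\tilde\eta_2\|\lesssim\|\tilde x_1\|+\|\tilde x_2\|.
$$

Let $\delta=r-\pi_1(w)$ and $E=\|\vartheta_1\|+\|\dot\vartheta_1\|+\sup_{[t',t]}|\delta|_2$. We have $\tilde x_1=\vartheta_1+\delta$ and $b_1\tilde x_2=\dot{\tilde x}_1-\tilde f_1$. So the norms of $\tilde x_0,\tilde x_1,\tilde\eta_1$, of their derivatives, and of $\tilde x_2,\tilde\eta_2$ are all $\lesssim E$.

Define $Q_3=\mathrm{sat}(\eta_{11})-\pi_2+(\tilde f_1-\dot\delta)/b_1$. It is a smooth function of $w$ and $(\tilde x_0,\tilde x_1,\tilde\eta_1,\dot\delta)$ that vanishes with these errors. Hence $\|Q_3\|+\|\dot Q_3\|\lesssim E$. Likewise,

$$
Q_2=\tilde f_2+b_2(\mathrm{sat}(\eta_{21})-\pi_3)-\tfrac d{dt}(\mathrm{sat}(\eta_{11})-\pi_2)+K\dot\vartheta_1
$$

satisfies $\|Q_2\|\lesssim KE$. Since $H\ge K^2$, (15) gives $\|\vartheta_2\|\lesssim E/K$.

For $\varsigma=K\vartheta_1-Q_3$ we have

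$$
\dot\vartheta_1=b_1(\vartheta_2-\varsigma),\qquad\dot\varsigma=-Kb_1\varsigma+Kb_1\vartheta_2-\dot Q_3 .
$$

By (15), $\|\varsigma\|\lesssim E/K$. Since $\vartheta_1=(\varsigma+Q_3)/K$, it follows that $\|\vartheta_1\|+\|\dot\vartheta_1\|\lesssim E/K$. For large $K$ the first two terms of $E$ are absorbed on the left, which gives (10). ∎

### D. Proof of Lemma 4

Let $\Phi^1_\lambda$ be the flow of the globally Lipschitz field $S_1$, and let $f(\lambda)$ be the first entry of $\Phi^1_\lambda(\xi)$. Its $i$th entry is then $f^{(i-1)}(\lambda)$.

By the Hermite–Genocchi formula, the scaled divided difference $(i-1)!\,f[\lambda_1,\dots,\lambda_i]$ is an average of $f^{(i-1)}$ over $[0,(d+1)h]$, with weights independent of $\xi$. On that interval $D\Phi^1_\lambda=I+O(h)$, uniformly in $\xi$.

For small $h$, the map from $\xi$ to these $d$ scaled differences therefore has Jacobian within $1/2$ of $I$ everywhere. It is a diffeomorphism of $\mathbb R^d$, and its inverse depends smoothly on the nodes. The nodes are distinct, so the differences are smooth functions of the nodes and values. Compose with the inverse, and cut off outside a neighborhood of the compact set of possible data. ∎

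### E. Proof of Lemma 5

Throughout, $j$ is large, and $C$ denotes constants independent of $j$ and of the epoch. The estimates are causal, so they hold until the trial is stopped.

Count an initial angle just below $7$ as slightly negative. The first epoch then has $|T-j|\le1$. We have $|y|\le R+1$. Let $m\ge1$ be the exponent in (4) for this bound.

Call a quantity *negligible* if it is at most $Ce^{-(j/m-C)T}$. This property survives multiplication by $e^{CT}$ or $1/\rho$. Since $T\ge j-1$, it also survives replacing $T$ by $T+7$.

*Step 1: the cutoff is inactive.* Phase 0 multiplies $M_i$ and $\zeta$ by at most $e^{-L_0T}$. Phase 1 adds at most $Ce^{-L_1T}$ to $M_i$. Phase 2 adds $e^{-L_2(T+7/2)}Z$ to $\zeta$, and phase 3 multiplies $\zeta$ by $e^{L_2(T+7/2)}$. By the choice of $L_0$,

$$
(I_i,J_i,Y_i)\big|_{\theta=2}=\int_0^1W_i\cdot(1,\lambda,y)\,d\lambda+O(e^{-4jT}),\qquad\zeta\big|_{\theta=4}=Z+O(e^{-4jT}).\tag{16}
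$$

We always have $|Z|\le R_S$. The ball of radius $R_S+1$ is preserved by the flow of $S$ and by attraction toward $\zeta$. So $\chi$ stays in $\mathcal K_j$.

*Step 2: the output follows the probe.* Let $\Delta=r-\pi_1(w)-\rho p(\lambda)$. By (11) and (12),

$$
\ddot\Delta+2\dot\Delta+\Delta=\Xi:=\Gamma(\xi)-\Gamma(\tau).
$$

Since $|\Delta|+|\dot\Delta|\le C$, on $[t-T/4,t]$ we have $|\Delta|_2\le Ce^{-T/8}+6\sup_{[t-T/2,t]}|\Xi|$.

The interval $[t-T/2,t]$ lies within the current epoch and phase 6 of the preceding one, so it contains no earlier probe. In the first epoch we use only times $t$ in phase 1.

Put $\bar y=\tilde y-\rho p(\lambda)=\vartheta_1+\Delta$ and apply (10) on $[t-T/4,t]$. This gives

$$
|\bar y|+|\dot{\bar y}|\le Ce^{-\alpha T/4}+\gamma\rho\bar p+12\sup_{[t-T/2,t]}|\Xi|\le\frac{\rho h}{32}+12\sup_{[t-T/2,t]}|\Xi|,\tag{17}
$$

where we used $e^{-\alpha T/4}=e^{-\alpha j/4}\rho/\rho_0$.

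Call an epoch *good* if $|\bar y|+|\dot{\bar y}|\le\rho h/16$ for $0\le\lambda\le1$. The first epoch is good by (17), because $\rho\ge\rho_0/2$ and $|\Xi|\le2\max|\Gamma|$.

*Step 3: a good epoch locates the crossings.* On window $i$ we have $\rho/2\le\dot{\tilde y}\le2\rho\le4\rho_0$. So $\tilde y$ has exactly one zero $\lambda_i$ there, and $|\lambda_i-ih|\le h/16$. Let $y_i$ be the common value of $y$ and $\pi_1(w)$ at this zero.

Where $W_i\ne0$ we have $|g|\le e^{-jT}$. By (4), $|\tilde y|$ is then negligible. Hence so are $|\lambda-\lambda_i|\le2|\tilde y|/\rho$ and $|y-y_i|$.

Also $|g|\le C|\tilde y|\le C|\lambda-\lambda_i|$ on the window. So $W_i=1$ on an interval of length $e^{-jT}/C$, and $\int W_i\,d\lambda\ge2e^{-2jT}$.

By (16), $I_i\ge e^{-2jT}$, and both $J_i/I_i-\lambda_i$ and $Y_i/I_i-y_i$ are negligible. The product in $Z$ equals $1$. By Lemma 4, the value of $\Psi$ differs negligibly from $\tau$ at $\lambda=0$.

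*Step 4: the estimate reaches $\xi$.* By the definition of $\Theta$, the flow time in $Z$ and the flow time of $\zeta$ in phase 4 add up to the value of $\lambda$ at $\theta=5$. With (16), this makes $\zeta-\tau$ negligible throughout phase 5. In that phase,

$$
\tfrac d{dt}|\xi-\tau|\le\big(C-j\beta(\theta-5)\big)|\xi-\tau|+j\beta(\theta-5)|\zeta-\tau|.
$$

Integrating from $\theta=5$ gives

$$
|\xi-\tau|\le e^{CT}\Big(e^{-j\int\beta(\theta-5)dt}\,|\xi-\tau|_{\theta=5}+\sup_{\text{phase 5}}|\zeta-\tau|\Big).\tag{18}
$$

At $\theta=6$ the integral exceeds $T$, and $|\xi-\tau|_{\theta=5}\le C$ by Step 1. So $\xi-\tau$ is negligible at $\theta=6$, with constants that do not depend on earlier epochs. It stays negligible until $\theta=5$ of the next epoch, because $\xi$ and $\tau$ both follow $S$ for a time of at most $CT$.

*Step 5: conclusion.* By Step 4 and (17), the epoch after a good one is good. Hence all epochs are good. By (18), $\xi-\tau$ is then negligible in phase 5 of every epoch after the first as well.

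Thus (17) gives $|g|\le C|\tilde y|\le C\rho$ throughout every epoch after the first. Epoch number $n\ge0$ lasts at most $C(j+n)$ and has $\rho\le Ce^{-7\alpha n/4}$. Therefore

$$
\int\frac{g^2}{1+g^2}\,dt\le Cj+C\sum_{n\ge1}(j+n)e^{-7\alpha n/2}\le Cj .\qquad∎
$$

## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[3] C. I. Byrnes and A. Isidori, "Nonlinear internal models for output regulation," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] L. Marconi, L. Praly, and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.

[5] L. Marconi, L. Praly, and A. Isidori, "Robust asymptotic stabilization of nonlinear systems with non-hyperbolic zero dynamics," arXiv:0810.0364.

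[6] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794.

[7] A. Jokić, M. Lazar, and P. P. J. van den Bosch, "On constrained steady-state regulation: Dynamic KKT controllers," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[8] L. S. P. Lawrence, J. W. Simpson-Porco, and E. Mallada, "Linear-convex optimal steady-state control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[9] N. Bastianello, R. Carli, and S. Zampieri, "Internal model-based online optimization," arXiv:2205.13932.

[10] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037.

[11] G. Bianchin and B. Van Scoy, "Feedback optimization of dynamical systems in time-varying environments: An internal model principle approach," arXiv:2508.03503.

[12] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512.

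[13] P. McNamee, Z. Nili Ahmadabadi, and M. Krstić, "Extremum seeking (ES) is practically stable whenever model-based ES is stable," arXiv:2507.15713.

[14] W. He, L. Wang, J. Fang, Z.-G. Wu, and H. Su, "Optimal steady-state regulation of nonlinear systems: A feedback optimization approach," arXiv:2610.34360.

[15] N. J. Corron, J. N. Blakely, and M. T. Stahl, "A matched filter for chaos," *Chaos*, vol. 20, 2010.

[16] J.-M. Coron, "On the stabilization of controllable and observable systems by an output feedback law," *Math. Control Signals Systems*, vol. 7, 1994.

[17] E. H. Armstrong, "Some recent developments of regenerative circuits," *Proc. IRE*, vol. 10, 1922.

[18] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[19] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

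[20] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[21] J.-P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[22] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, 1994.
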